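\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Semi-Parametric Torus-to-Torus Regression with a Quadratic Loss: Global Estimation and Its Computational Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression models for angles with M\"obius links are usually fitted by local search from many starting points, with no guarantee of success. This study shows that they can be fitted in polynomial time in every dimension. The angular error needs only a zero mean direction and a constant, unknown mean resultant length $\rho$. The covariates are arbitrary and may depend on past responses. A loss that is quadratic in the parameters leads to a deterministic recursion whose mean squared prediction error, with $D$ parameters and $n$ observations, is at most $\rho^{-1}\sqrt{D/n}$ up to a logarithmic factor. For every fixed nonsingular link the error is $O(n^{-1}\log^3n)$. Exhaustive search always attains $D/(\rho^2n)$ up to logarithms, but we prove that no statistical query algorithm with polynomially many queries improves on $\rho^{-1}\sqrt{D/n}$ by more than logarithmic factors. For independent observations, the same loss gives a $\sqrt n$-consistent estimator as an eigenvector. In particular, fitting the torus-to-torus model of Biswas and Banerjee reduces to $4\times4$ eigenvalue problems and a search over one real number.
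\end{abstract}

\section{Introduction}

Wind and wave directions, dihedral angles and phases of periodic signals are recorded as vectors of angles, that is, as points on a torus. A standard way to regress an angle on other variables is to use a M\"obius transformation as the link \citep{fisherlee,downs,kato}. \citet{bb} extended this approach to two angular predictors and two angular responses in order to forecast wind and wave directions during cyclones. Their model is semi-parametric: the error has zero mean direction and constant concentration, and its law is otherwise unspecified.

\medskip\noindent
\textbf{Challenges with M\"obius Links:}
These models are easy to write down and difficult to fit. The von Mises likelihood, circular least squares \citep{lund} and the area-based loss of \citet{bb} all lead to non-convex problems. \citet{presnell} documented the multimodality of the likelihood for the arctangent link and proposed a different model in its place. \citet{bb} start their optimizer from 1000 random points and choose among the results by diagnostics; they give no consistency theorem. A grid search takes time exponential in the number of parameters. Moreover, meteorological covariates are serially dependent and often confined to a few directions, so the usual conditions on the design are hard to justify.

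\medskip\noindent
\textbf{Motivation:}
Linear regression has none of these difficulties. Recursive least squares is fast, needs no starting value, and has a prediction guarantee for every bounded sequence of covariates \citep{azoury}. We ask whether M\"obius regression admits such a method when the error law is unknown, and how accurate a fast method can be.

\medskip\noindent
\textbf{Our Contributions:}
Below, $D$ is the number of real coefficients of the link and $\rho$ is the mean resultant length of the error. The condition number $\kappa$ measures how close the link is to being singular.
\begin{itemize}
\item We construct a deterministic predictor that takes $O(n^{3/2}D^2\log n)$ operations and needs neither $\rho$ nor $\kappa$. For every design and every error law, its mean squared error is at most
\begin{equation}
C\min\left\{\frac{\log(n\kappa)}{\rho}\sqrt{\frac Dn},\ \ \frac{\kappa^4D^3\log^3n}{\rho^2n}\right\}
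\label{main}
\end{equation}
(Theorem~\ref{thm:main}). We know of no earlier guarantee for these models with running time polynomial in $D$.

\item The first term is optimal in $D$, $n$ and $\rho$, up to logarithms, for statistical query algorithms with polynomially many queries (Theorem~\ref{thm:lower}). Exhaustive search attains its square. Hence M\"obius regression has a quadratic statistical-computational gap in this model of computation.

\item For independent observations we give a closed-form, asymptotically normal estimator of the parameters. With a one-dimensional search it covers the full model of \citet{bb} (Theorem~\ref{thm:eig}).

\item The method extends to projected links. For binary responses it learns halfspaces under Massart noise from a sample whose size is linear in $D$ and in $\log\kappa$, up to logarithmic factors (Theorem~\ref{thm:proj}).
\end{itemize}

Section~\ref{sec:geom} sets out the geometry behind the method. Section~\ref{sec:lit} places the existing models in this framework and discusses related algorithms. Section~\ref{sec:model} states the model. Section~\ref{sec:est} introduces the loss and proves the upper bounds, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:concl} concludes. Throughout, $C$ denotes an absolute constant whose value may change.

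\section{Quadratic Geometry of M\"obius Links}\label{sec:geom}

Let $\Omega$ be the unit circle in $\mathbb C$, and let $\mathcal X$ be the covariate space, for instance a torus $\Omega^d$.

\begin{definition}\label{def:link}
Let $\varphi:\mathcal X\to\mathbb C^D\setminus\{0\}$ be a known measurable map. The \emph{M\"obius link} with coefficient vector $\xi\in\mathbb R^D\setminus\{0\}$ is
\[
f_\xi(x)=\frac{p_\xi(x)}{\overline{p_\xi(x)}},\qquad\text{where }\ p_\xi(x)=\sum_{j=1}^D\xi_j\varphi_j(x).
\]
Its \emph{condition number} is $\kappa=\sup_x\|\xi\|\,\|\varphi(x)\|/|p_\xi(x)|\ge1$.
\end{definition}

We set $f_\xi=1$ where $p_\xi=0$. The direction of $\mu\in\mathbb C$ is $\mu/|\mu|$, taken to be $1$ if $\mu=0$. Real rescaling changes neither the link nor $\kappa$, so we normalize $\|\varphi(x)\|=1$.

\begin{lemma}\label{lem:mean}
Let $u$ be a random point of $\Omega$ with $Eu=\rho g^2$, where $\rho>0$ and $g\in\Omega$. For every $p\in\mathbb C$,
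\[
E\big[\rho|p|^2-\Re(\bar up^2)\big]=2\rho\,\{\Im(p\bar g)\}^2=\frac\rho2\,|p|^2\,\big|p/\bar p-g^2\big|^2 .
\]
\end{lemma}
\begin{proof}
Write $p\bar g=|p|e^{i\Delta}$. All three expressions equal $2\rho|p|^2\sin^2\Delta$.
\end{proof}

Now fix $x$, and regard $p=p_\xi(x)$ as a linear function of $\xi$. We identify quadratic forms on $\mathbb R^D$ with symmetric matrices. For a positive definite form $A$, write $\langle L\rangle=\tr(A^{-1}L)$ and
\begin{equation}
\sigma=\langle|p|^2\rangle=\varphi^*A^{-1}\varphi,\qquad
\mu=\frac{\langle p^2\rangle}{\sigma}=\frac{\varphi^{T}A^{-1}\varphi}{\varphi^*A^{-1}\varphi},\qquad
\sigma^\pm=\frac\sigma2(1\pm|\mu|).
\label{ellipse}
\end{equation}
Here $\sigma>0$ and $|\mu|\le1$. The map $p$ sends the ellipsoid $\{A(\xi)\le1\}$ onto an ellipse with squared semi-axes $\sigma^\pm$, and $\arg\mu$ is twice the angle of its major axis. For $g\in\Omega$ we have $2\{\Im(p\bar g)\}^2=|p|^2-\Re(p^2\bar g^2)$, and therefore
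\begin{equation}
\big\langle\{\Im(p\bar g)\}^2\big\rangle=\frac\sigma2\{1-\Re(\mu\bar g^2)\}\ge\sigma^- .
\label{minor}
\end{equation}
For every real linear form $l$, the Cauchy--Schwarz inequality gives
\begin{equation}
l(\xi)^2\le A(\xi)\langle l^2\rangle,\qquad\text{and hence}\qquad|p_\xi|^2\le A(\xi)\,\sigma .
\label{cs}
\end{equation}

\begin{lemma}\label{lem:det}
Let $L$ be a real quadratic form with $|L|\le c|p|^2$, where $c\sigma\le1/2$. Then $A/2\preceq A+L\preceq3A/2$, and
\[
\log\det(A+L)-\log\det A\ge\langle L\rangle-c^2\sigma^2 .
\]
\end{lemma}
\begin{proof}
Choose an $A$-orthonormal basis $e_1,\dots,e_D$ that diagonalizes $L$, and put $\nu_j=L(e_j)$. Then
\[
\sum_j|\nu_j|\le c\sum_j|p_{e_j}|^2=c\sigma\le1/2 ,
\]
which gives the first claim. The second follows by summing $\log(1+\nu_j)\ge\nu_j-\nu_j^2$.
\end{proof}

\section{M\"obius Links and Their Estimation in the Literature}\label{sec:lit}

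\textbf{Circular-circular regression:}
The link of \citet{downs} and \citet{kato} is $\beta_0(s+\beta_1)/(1+\bar\beta_1s)$, where $s,\beta_0\in\Omega$ and $|\beta_1|\ne1$. It has the form of Definition~\ref{def:link} with $D=4$ and
\begin{equation}
p=\alpha s^{1/2}+\alpha's^{-1/2},\qquad(\alpha,\alpha')=\beta_0^{1/2}(1,\beta_1).
\label{circ}
\end{equation}
The branch of the square root is immaterial, because only $p^2$ and $|p|^2$ will be used. The condition number is $2(1+|\beta_1|^2)^{1/2}/|1-|\beta_1||$.

\medskip\noindent
\textbf{Linear-circular regression:}
The mean direction $\mu_0+2\arctan(\beta^Tx)$ of \citet{fisherlee} corresponds to $p=e^{i\mu_0/2}(1+i\beta^Tx)$. This is a complex affine function of $x\in\mathbb R^d$, so $D=2d+2$.

\medskip\noindent
\textbf{Torus-to-torus regression:}
The two links of \citet{bb} are
\begin{equation}
\beta_0\frac{z^\eta+w\beta_1}{w+\bar\beta_1z^\eta}\qquad\text{and}\qquad
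\gamma_0\frac{w+z^\eta\gamma_1}{z^\eta+\bar\gamma_1w},
\label{bblink}
\end{equation}
where $z^\eta=e^{i\eta\vartheta}$ and $\vartheta=\arg z\in[0,2\pi)$. They are given by Equation-\ref{circ} with $s=z^\eta\bar w$ and $s=z^{-\eta}w$, respectively. Definition~\ref{def:link} also contains much richer links on $\Omega^d$. For a multi-index $k$ and a polynomial $q$ with $N$ prescribed monomials, the link $z^kq(z)/\overline{q(z)}$ has $p=z^{k/2}q$ and $D=2N$. See \citet{angle} for a recent account of other approaches to circular regression.

\medskip\noindent
\textbf{Related algorithms:}
Several ingredients of our method come from other fields. Clearing the denominator of a rational function and then reweighting is due to \citet{levy} and \citet{sk}. The connection between rational approximation on the circle and singular vectors goes back to \citet{aak}. Weights of the form $1/(\varphi^*A^{-1}\varphi)$ are those of \citet{tyler}, and log-determinant potentials are standard in online learning \citep{azoury,davis}.

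The closest results concern halfspaces with noisy binary labels \citep{bylander,blum}. Our loss is a quadratic, circular relative of the leaky rectified linear loss used by \citet{dgt}, and \citet{chen} introduced the idea of dividing that loss by the current margin. A gap between sample sizes $1/\varepsilon$ and $1/\varepsilon^2$ was proved for halfspaces by \citet{ddkwz}. The new step here is to divide by an \emph{average} over the current ellipsoid of parameters. The averaged loss then equals the prediction loss exactly, while the loss of the true parameter remains a martingale. This is what makes the required sample size linear in $D$.

\section{The Regression Model}\label{sec:model}

We observe covariates $x_t$ and responses on a torus for $t=1,\dots,n$, where $n\ge\max(D,2)$. Let $E_t$ denote conditional expectation given $x_t$ and all earlier observations. Each angular component $u_t\in\Omega$ of the response satisfies
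\begin{equation}
u_t=f(x_t)\,\epsilon_t,\qquad E_t\epsilon_t=\rho\in(0,1],
\label{model}
\end{equation}
where $f=f_{\xi_0}$ is a M\"obius link with $\|\xi_0\|=1$ and condition number $\kappa<\infty$. The quantities $\xi_0$, $\rho$ and $\kappa$ are unknown.

The error may be skewed, multimodal or discrete, and its law may change with $t$ and $x_t$. The covariates may be nonstochastic or may depend on the past in any way, so autoregressions are included. The errors of different components may be arbitrarily dependent. Since squared chordal distance on a torus is a sum over components, it suffices to treat one component.

A predictor $\hat f_t\in\Omega$ is computed from $x_t$ and the earlier observations. Its risk is
\[
R_n=\frac1n\sum_{t=1}^nE\,|\hat f_t-f(x_t)|^2\le4 .
\]

\section{Loss Function and Estimation}\label{sec:est}

\subsection{Proposed Loss Function}
For a trial value $r\in[0,1]$ of $\rho$, the loss of the $t$-th observation is
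\begin{equation}
\ell_t(\xi)=r\,|p_\xi(x_t)|^2-\Re\{\bar u_t\,p_\xi(x_t)^2\}.
\label{loss}
\end{equation}
This is a quadratic form with $|\ell_t|\le2|p|^2$, and it is usually indefinite. By Lemma~\ref{lem:mean}, for $r=\rho$ its conditional mean is positive semi-definite and vanishes at $\xi_0$. The smallest $r$ for which $\sum_t\ell_t$ is positive semi-definite is the maximum of
\[
T_n(\xi)=\frac{\sum_t\Re\{\bar u_t\,p_\xi(x_t)^2\}}{\sum_t|p_\xi(x_t)|^2}.
\]
Let $\hat\rho$ be this maximum and $\hat\xi$ a unit maximizer. They form the leading generalized eigenpair of two symmetric $D\times D$ matrices.

\begin{theorem}\label{thm:eig}
Let the pairs $(x_t,u_t)$ be independent and identically distributed and satisfy Equation-\ref{model}.
\begin{enumerate}
\item[(a)] Suppose that $p_\xi/p_{\xi_0}$ is almost surely real only for $\xi\in\mathbb R\xi_0$. Then, with the sign of $\hat\xi$ suitably chosen, $\sqrt n(\hat\xi-\xi_0,\hat\rho-\rho)$ is asymptotically centered normal.
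\item[(b)] Let $f$ be either link in Equation-\ref{bblink}. Suppose that $(z,w)$ has a positive density and that $\eta$ is interior to a compact interval $H$. Then the maximizer of $T_n$ over $\eta\in H$ and unit $\xi\in\mathbb R^4$ is $\sqrt n$-consistent and asymptotically normal, up to the sign of $\hat\xi$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mean}, the population version of $T_n$ is
\begin{equation}
T(\xi)=\rho-\frac\rho2\cdot\frac{E\big[|p_\xi|^2|f_\xi-f|^2\big]}{E|p_\xi|^2}.
\label{pop}
\end{equation}

(a) The hypothesis makes $E|p_\xi|^2$ positive definite and shows that $T=\rho$ only on $\mathbb R\xi_0$. So $\rho$ is the leading generalized eigenvalue, and it is simple. A simple eigenpair is a smooth function of the two matrices, whose sample versions are means of bounded variables. The delta method gives the claim.

(b) By symmetry, consider the first link, $f=M(s)$ with $s=z^\eta\bar w$ and $M$ injective. If $T=\rho$ at $(\tilde\eta,\tilde\xi)$, then the corresponding fractional linear map satisfies
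\[
\tilde M(e^{i(\tilde\eta-\eta)\vartheta}s)=M(s)\quad\text{for almost all }(\vartheta,s).
\]
Thus $\tilde M$ is nonconstant, hence injective, and so $\tilde\eta=\eta$ and $\tilde M=M$. The map $M$ determines $(\alpha,\alpha')$ up to a real factor, so $\tilde\xi=\pm\xi_0$.

Next consider a tangent direction $(\dot\eta,\dot\xi)$ at the true parameter, with $\dot\xi\perp\xi_0$. By Equation-\ref{pop}, the second derivative of $T$ in this direction is negative unless the derivative of $\arg p$ vanishes almost everywhere. The latter condition reads
\[
\Im(p_{\dot\xi}\,\overline{p_{\xi_0}})+\tfrac12\dot\eta\,\vartheta\,(|\alpha|^2-|\alpha'|^2)=0 .
\]
The first term depends only on $s$, and $|\alpha|\ne|\alpha'|$, so $\dot\eta=0$. A nonzero $\dot\xi$ would then define the same link as $\xi_0$, contrary to $\dot\xi\perp\xi_0$. Hence the Hessian is negative definite.

On the compact parameter set, $T_n$ is a ratio of means of smooth functions with bounded derivatives, and the limit of the denominator is positive. So $T_n$ and its first two derivatives converge uniformly, which gives consistency. At the true parameter, $\sqrt n\,\nabla T_n$ is asymptotically centered normal by the delta method. A Taylor expansion of $\nabla T_n$ completes the proof.
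\end{proof}

\subsection{A Recursion for Arbitrary Designs}
The eigenvector weights each observation by $|p_\xi|^2$, so in finite samples it can neglect regions where $p_\xi$ is small. The following recursion corrects this.

Put $\lambda=\frac14\sqrt{D/n}$ and $A_1=I$. At time $t$, compute $\sigma_t$ and $\mu_t$ from $A_t$ and $x_t$ by Equation-\ref{ellipse}. Predict the direction $\hat f_t$ of $\mu_t$, observe $u_t$, and set
\begin{equation}
A_{t+1}=A_t+\frac{\lambda}{\sigma_t}\,\ell_t .
\label{rec}
\end{equation}
The update has rank at most two, so maintaining $A_t^{-1}$ costs $O(D^2)$ operations per observation. The first assertion below does not assume Equation-\ref{model}. It therefore also covers misspecified links and varying concentrations.

\begin{theorem}\label{thm:slow}
Suppose that a M\"obius link $f=f_{\xi_0}$ with condition number $\kappa$ satisfies $E_t\Re\{\bar u_tf(x_t)\}\ge r$ for all $t$. Then
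\begin{equation}
\frac1n\sum_{t=1}^nE\,\Re(\bar u_t\mu_t)\ge r-\varepsilon_n,\qquad\text{where }\ \varepsilon_n=5\sqrt{\frac Dn}\,\log(1+n\kappa^2).
\label{slow}
\end{equation}
In particular, under Equation-\ref{model} with $r\le\rho$, we have $R_n\le4(\rho-r+\varepsilon_n)/\rho$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:det} with $c=2\lambda/\sigma_t$. It shows that $2^{-t}I\preceq A_t\preceq2^tI$, so the recursion is well defined and all variables below are bounded. It also gives
\begin{equation}
\log\det A_{n+1}\ge\lambda\sum_{t=1}^n\{r-\Re(\bar u_t\mu_t)\}-4\lambda^2n .
\label{growth}
\end{equation}

We now bound the determinant from above. Take $\|\xi_0\|=1$ and put $M_t=A_t(\xi_0)>0$. Then $M_1=1$ and
\[
M_{t+1}-M_t=\frac{\lambda|p_{\xi_0}(x_t)|^2}{\sigma_t}\,\big[r-\Re\{\bar u_tf(x_t)\}\big].
\]
The first factor is determined before $u_t$ is observed, and the second has nonpositive conditional mean. Hence $EM_t\le1$.

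By Equation-\ref{cs}, $1/\sigma_t\le\kappa^2M_t$. Also $\tr\ell_t\le2\|\varphi(x_t)\|^2=2$. Thus $E\tr A_{n+1}\le D+2\lambda\kappa^2n$. The arithmetic-geometric mean inequality and Jensen's inequality now yield
\[
E\log\det A_{n+1}\le D\log\frac{E\tr A_{n+1}}{D}\le D\log(1+n\kappa^2).
\]
Combining this with Equation-\ref{growth} and dividing by $\lambda n$ proves Equation-\ref{slow}.

Under Equation-\ref{model}, $E_t\Re(\bar u_t\mu_t)=\rho|\mu_t|c_t$, where $c_t=\Re\{\overline{f(x_t)}\hat f_t\}$. Considering the two signs of $c_t$ separately gives
\[
|\hat f_t-f(x_t)|^2=2(1-c_t)\le4(1-|\mu_t|c_t),
\]
and the bound on $R_n$ follows.
\end{proof}

\subsection{The Parametric Rate for Well-Conditioned Links}
The term $4\lambda^2n$ in Equation-\ref{growth} includes noise along the major axis of the ellipse. Once the ellipse is thin, that part of the loss can be dropped. Given $r$ and a number $K\ge1$, put
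\[
\Lambda=1+\log n+D\log(1+n),\qquad\tau=\frac1{2K^2\Lambda}.
\]
Start from $A_1=I$ and predict $\hat f_t$ as before. Choose $\hat g_t$ with $\hat g_t^2=\hat f_t$, and define real linear forms $a,b$ by $a+ib=p_\xi(x_t)\overline{\hat g_t}$. Let $y_t=\Im(u_t\overline{\hat f_t})$ be the sine of the residual. Set $A_{t+1}=A_t+L_t$, where
\begin{equation}
L_t=\begin{cases}
|p_\xi(x_t)|^2&\text{if }\sigma_t>7,\\[2pt]
\dfrac{r\tau}{648}\,\ell_t&\text{if }\sigma_t\le7\text{ and }\sigma_t^->\tau,\\[8pt]
\dfrac{r^2}8\,b^2-\dfrac r4\,y_t\,ab&\text{if }\sigma_t\le7\text{ and }\sigma_t^-\le\tau .
\end{cases}
\label{rec2}
\end{equation}

\begin{theorem}\label{thm:fast}
Assume Equation-\ref{model}. If $K\ge\kappa$ and $\rho(1-\tau/8)\le r\le\rho$, then this recursion satisfies
\[
R_n\le\frac{CK^4D^3\log^3n}{\rho^2n}.
\]
\end{theorem}
\begin{proof}
Write $a(\xi_0)+ib(\xi_0)=a_0+ib_0=|p_{\xi_0}(x_t)|e^{i\Delta_t}$. Then $K^{-2}\le a_0^2+b_0^2\le1$ and $|\hat f_t-f(x_t)|^2=4\sin^2\Delta_t$. Put
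\[
M_t=A_t(\xi_0),\qquad Z_t=\log\frac{\det A_{t+1}}{\det A_t}-L_t(\xi_0),\qquad c_0=\frac{r^2\tau^2}{1296}.
\]
We show that $A_{t+1}$ is always positive definite, and that
\begin{equation}
\log E_te^{-Z_t}\le-c_0\sin^2\Delta_t\qquad\text{whenever }M_t\le\Lambda .
\label{drift}
\end{equation}
We use Hoeffding's lemma: if $Y$ lies in an interval of length $2B$, then $\log Ee^{Y}\le EY+B^2/2$.

\emph{First case.} The determinant is multiplied by at least $1+\sigma_t>8$, while $L_t(\xi_0)\le1$. So $Z_t>1\ge c_0$.

\emph{Second case.} Let $\omega=r\tau/648$ and $Y=\omega\{\langle\ell_t\rangle-\ell_t(\xi_0)\}$, so that $|Y|\le16\omega$. Lemma~\ref{lem:det} gives positive definiteness and $Z_t\ge Y-196\omega^2$. By Lemma~\ref{lem:mean} and Equation-\ref{minor},
\[
E_t\langle\ell_t\rangle\ge2\rho\sigma_t^--7(\rho-r)\ge r\tau,\qquad E_t\ell_t(\xi_0)\le0 .
\]
Hence $\log E_te^{-Z_t}\le-\omega r\tau+128\omega^2+196\omega^2=-c_0$.

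\emph{Third case.} Since $\langle(a+ib)^2\rangle=\sigma_t|\mu_t|$, we have $\langle a^2\rangle=\sigma_t^+$, $\langle b^2\rangle=\sigma_t^-$ and $\langle ab\rangle=0$. If $\sigma_t^-=0$, then $b=0$ and $L_t=0$. Otherwise, in a suitable $A_t$-orthonormal basis, $A_{t+1}$ differs from the identity only in the block
\[
\begin{pmatrix}1&-\frac{ry_t}8\sqrt{\sigma_t^+\sigma_t^-}\\[3pt]-\frac{ry_t}8\sqrt{\sigma_t^+\sigma_t^-}&1+\frac{r^2}8\sigma_t^-\end{pmatrix}.
\]
Its determinant is $1+\frac{r^2}8\sigma_t^-(1-y_t^2\sigma_t^+/8)\ge1$. So $A_{t+1}$ is positive definite and $Z_t\ge-L_t(\xi_0)$.

If $M_t\le\Lambda$, then Equation-\ref{cs} gives $b_0^2\le\Lambda\tau=1/(2K^2)$, whence $\cos^2\Delta_t\ge1/2$. Since $E_ty_t=\rho\sin2\Delta_t$, it follows that
\[
a_0b_0\,E_ty_t=2\rho\,b_0^2\cos^2\Delta_t\ge rb_0^2 .
\]
Therefore
\[
\log E_te^{-Z_t}\le\Big(\frac18-\frac14+\frac1{32}\Big)r^2b_0^2\le-\frac{3r^2}{32K^2}\sin^2\Delta_t\le-c_0\sin^2\Delta_t .
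\]
This proves Equation-\ref{drift}.

Consequently the process
\[
W_t=\exp\Big(M_t-\log\det A_t+c_0\sum_{j<t}\sin^2\Delta_j\Big),
\]
stopped at the first $t$ with $M_t>\Lambda$, is a positive supermartingale with $W_1=e$. By the maximal inequality, it stays below $en$ with probability at least $1-1/n$. In all three cases $\tr L_t\le1$, so $\log\det A_t\le D\log(1+n)$ for $t\le n+1$. On the event just described we thus have
\[
M_t+c_0\sum_{j<t}\sin^2\Delta_j\le\Lambda
\]
up to and including the stopping time. So on this event the process is never stopped. We conclude that $nR_n\le4\Lambda/c_0+4\le CK^4\Lambda^3/\rho^2$.
\end{proof}

\subsection{Unknown Concentration and Condition Number}
We use the following standard result \citep[Section~3.3]{cbl}. Suppose that $J$ forecasters issue points $q_t^j$ of the closed unit disk. Let $q_t$ be their average with weights proportional to $\exp(-\frac18\sum_{i<t}|u_i-q_i^j|^2)$. Because $q\mapsto\exp(-|u-q|^2/8)$ is concave on the disk, every sequence $u_t\in\Omega$ satisfies
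\begin{equation}
\sum_t|u_t-q_t|^2\le\min_j\sum_t|u_t-q_t^j|^2+8\log J .
\label{agg}
\end{equation}

Let $r$ range over the multiples of $1/\lceil\sqrt n\rceil$ in $[0,1]$, and let $K$ range over the powers of two in $[1,2n]$. Run the recursions in Equation-\ref{rec} and Equation-\ref{rec2} for all these values, and let each copy forecast $r$ times its predicted direction. The \emph{proposed predictor} is the direction of the resulting average $q_t$.

\begin{theorem}\label{thm:main}
Assume Equation-\ref{model}.
\begin{enumerate}
\item[(a)] The proposed predictor takes $O(n^{3/2}D^2\log n)$ operations, and its risk is bounded by Equation-\ref{main}.
\item[(b)] Given $\kappa$ and unlimited computing time, one can attain $R_n\le CD\log(n\kappa)/(\rho^2n)$.
\end{enumerate}
For independent and identically distributed observations, the same bounds hold for $E|\hat f(x)-f(x)|^2$, where $x$ is a new covariate and $\hat f$ is a single fitted curve.
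\end{theorem}
\begin{proof}
For a forecast $q$ made before $u_t$ is observed, $E_t|u_t-q|^2=|q-\rho f(x_t)|^2+1-\rho^2$. Also, the direction of $q$ is within $2|q-\rho f(x_t)|/\rho$ of $f(x_t)$. Take the grid value $r\in(\rho-n^{-1/2},\rho]$. If a copy with this $r$ has risk $R_n'$, then Equation-\ref{agg} yields
\begin{equation}
R_n\le\frac4{\rho^2n}\sum_tE|q_t-\rho f(x_t)|^2\le8R_n'+\frac{8+32\log J}{\rho^2n}.
\label{oracle}
\end{equation}

(a) There are $J=O(\sqrt n\log n)$ copies, each costing $O(nD^2)$ operations. We may assume $\rho^2n\ge1$, since otherwise the claim follows from $R_n\le4$. The last term of Equation-\ref{oracle} is then at most a constant times either term of Equation-\ref{main}. Theorem~\ref{thm:slow} gives the first bound.

For the second, we may assume $\kappa\le n$ and choose $K\in[\kappa,2\kappa)$. If $n^{-1/2}\le\rho\tau/8$, Theorem~\ref{thm:fast} applies. Otherwise $\rho^2n<256K^4\Lambda^2$, and the bound again follows from $R_n\le4$.

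(b) Use the forecasters $rf_\xi(x_t)$, with $\xi$ in a $1/(n\kappa)$-net of the unit sphere of size at most $(3n\kappa)^D$. Since $|f_\xi-f|\le4\kappa\|\xi-\xi_0\|$, one of them has $R_n'\le16/n^2$. Now apply Equation-\ref{oracle}.

Finally, the first $t-1$ observations define $q_t$ as a function of the covariate. Let $\hat f(x)$ be the direction of $n^{-1}\sum_tq_t(x)$. By independence and Jensen's inequality, its risk is at most the middle term of Equation-\ref{oracle}.
\end{proof}

\subsection{Projected Links}
The other common parametric link is the projection $p_\xi/|p_\xi|$, as in \citet{presnell}. The same idea applies when the ellipsoid is replaced by a log-concave distribution. Given $r$ and $\kappa$, let $\pi_1$ be uniform on the unit ball of $\mathbb R^D$. Write $\pi_t(\cdot)$ for integration in $\xi$, and define
\[
N_t(\xi)=\max\{|p_\xi(x_t)|,\kappa^{-1}\},\qquad
\mu_t=\frac{\pi_t(p_\xi(x_t))}{\pi_t(N_t)},\qquad
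G_t(\xi)=\frac{rN_t(\xi)-\Re\{\bar u_tp_\xi(x_t)\}}{\pi_t(N_t)} .
\]
Set $d\pi_{t+1}\propto e^{-\lambda G_t}d\pi_t$, where now $\lambda=\sqrt{D\log(n\kappa)/n}$.

\begin{theorem}\label{thm:proj}
Suppose that $\|\xi_0\|=1$, that $|p_{\xi_0}|\ge1/\kappa$, and that $E_t\Re\{\bar u_tp_{\xi_0}(x_t)\}\ge r|p_{\xi_0}(x_t)|$ for all $t$. Then
\[
\frac1n\sum_{t=1}^nE\,\Re(\bar u_t\mu_t)\ge r-C\sqrt{\frac{D\log(n\kappa)}n}.
\]
\end{theorem}
\begin{proof}
Since $|\mu_t|\le1$, we may assume that $\lambda$ is below a small absolute constant. Each $G_t$ is convex, so each $\pi_t$ is log-concave. By the lemma of \citet{borell}, there is an absolute $c>0$ such that $\pi(e^{cS/\pi(S)})\le2$ for every log-concave probability measure $\pi$ and every seminorm $S$ with $\pi(S)>0$.

We have $|G_t|\le2+2|p|/\pi_t(|p|)$. The inequality $e^{-y}\le1-y+y^2e^{|y|}$ therefore gives
\[
\log\pi_t(e^{-\lambda G_t})\le-\lambda\{r-\Re(\bar u_t\mu_t)\}+C\lambda^2 .
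\]
The left sides sum to $\log\pi_1(e^{-\lambda\sum_tG_t})$. The function $\sum_tG_t$ is $2n\kappa$-Lipschitz. Integrating only over the ball of radius $\delta=1/(n\kappa)$ about $(1-\delta)\xi_0$ shows that this logarithm is at least
\[
-D\log(n\kappa)-4\lambda-\lambda\sum_tG_t(\xi_0).
\]
Since $E_tG_t(\xi_0)\le0$, taking expectations proves the theorem.
\end{proof}

Integrals against $\pi_t$ can be approximated by log-concave sampling in time polynomial in $n$, $D$ and $\log\kappa$ \citep{lv}. Suppose that both integrals are computed to within $\pi_t(N_t)/n$, with the estimated denominator kept above $1/\kappa$ and $\mu_t$ kept in the disk. The proof then changes only in its constants and by a term $O(1/n)$. As $|G_t|\le2\kappa$, a total failure probability of $1/(n\kappa)$ costs another $O(1/n)$.

For real $\varphi$ and $u_t=\pm1$, the hypothesis describes a halfspace whose labels are flipped with probability at most $(1-r)/2$, which is Massart noise. Predicting a random sign with mean $\mu_t$ has average error at most $(1-r)/2+\varepsilon$ once $n\ge CD\log(n\kappa)/\varepsilon^2$. The polynomial-time bounds known to us are either polynomial in $\kappa$ \citep{ckst,dz} or superlinear in $D$ \citep{dgt,chen,dkt}, although the last of these does not depend on $\kappa$.

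\section{Comparison with Other Algorithms: A Lower Bound}\label{sec:lower}

A \emph{statistical query algorithm} \citep{kearns,feldman} sees the data only through averages. It repeatedly chooses a bounded real function $\psi(x,u)$ and receives a number within $\sqrt{\Var(\psi)/n}$ of $E\psi$. This tolerance is the standard error of a mean of $n$ observations, and it is no larger than that of the oracle VSTAT$(n)$ of \citet{feldman}. Queries may be adaptive and randomized. The class is the usual model for procedures such as moment methods, the EM algorithm and multi-start gradient descent on an average loss.

\begin{theorem}\label{thm:lower}
Let $0<\rho\le1/4$, and let $m\ge C\log n$ and $1\le k\le\rho^2n$ be integers. Put $D=km+1$. There are a design on $\Omega^{m+1}$, an error law with mean $\rho$, and a family of M\"obius links with a common $\varphi$ of dimension $D$ and with $\kappa\le2Dm^3\sqrt n$, such that the following holds. For every algorithm making at most $2^{m/2}$ queries, there are a link $f$ in the family and valid answers for which the output satisfies
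\[
E_x|\hat f(x)-f(x)|^2\ge\frac1{32\,m^5\rho}\sqrt{\frac Dn}
\]
with probability at least $1/2$.
\end{theorem}
\begin{proof}
\emph{Construction.} Put
\[
\delta=\frac1{8\rho m^3}\sqrt{\frac kn},\qquad\text{so that}\qquad\frac1{2m^3\sqrt n}\le\delta\le\frac1{8m^3}.
\]
Let $x=(z_0,\dots,z_m)$ have independent coordinates. Take $z_0$ uniform on the $k$-th roots of unity $\zeta_1,\dots,\zeta_k$, and take $y_j=\Re z_j$ uniform on $[-1,1]$ for $j\ge1$. The error is independent of $x$ and has the cardioid density $1+2\rho\Re\epsilon$ with respect to the uniform law.

Let $V$ be the set of the $2^{m-1}$ vectors in $\{\pm1\}^m$ whose first entry is $1$. The functions $F_b(z)=|k^{-1}\sum_{l=0}^{k-1}(z\bar\zeta_b)^l|^2$ are nonnegative, sum to one, and satisfy $F_b(\zeta_b)=1$. For $\mathbf v=(v^1,\dots,v^k)\in V^k$, let $f_{\mathbf v}$ be the link with
\[
p(x)=\delta+i\sum_{b=1}^k\sum_{j=1}^mv_j^b\,F_b(z_0)\,y_j .
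\]
In the basis $\{1,\,iF_by_j\}$ it has dimension $D$ and condition number at most $D/\delta$. On the event $z_0=\zeta_b$,
\[
f_{\mathbf v}=h_{v^b}-1,\qquad\text{where }\ h_v(y)=\frac2{1-iv^Ty/\delta}.
\]

\emph{Near orthogonality.} The density of $v^Ty$ is at most $1/2$, and it is symmetric and unimodal on $[-m,m]$. Since $|h_v|^2\ge2$ when $|v^Ty|\le\delta$, the $L^2$ norm satisfies
\[
2\delta/m\le\|h_v\|^2\le2\pi\delta .
\]
For $v\ne v'$, split the sum $v^Ty$ according to whether $v_j=v_j'$. This gives $(v^Ty,v'^Ty)=(S+S',S-S')$, where $S$ and $S'$ are independent and have densities at most $1/2$. The pair therefore has density at most $1/8$, and
\[
|\langle h_v,h_{v'}\rangle|\le\frac18\left(\int_{-m}^m\frac{2\,dt}{\sqrt{1+t^2/\delta^2}}\right)^2=2\delta^2\operatorname{arsinh}^2(m/\delta)\le\gamma:=2\delta^2m^2 .
\]
The last step uses $m\ge C\log n$.

We draw two consequences. First,
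\begin{equation}
\|h_v-h_{v'}\|^2\ge4\delta/m-2\gamma\ge2\delta/m .
\label{sep}
\end{equation}
Second, for $U\subseteq V$ the Gram matrix of $\{h_v:v\in U\}$ has norm at most $2\pi\delta+\gamma|U|$. Hence $\sum_{v\in U}|\langle\chi,h_v\rangle|^2\le(2\pi\delta+\gamma|U|)\|\chi\|^2$ for every $\chi\in L^2$, and so
\begin{equation}
\#\big\{v\in V:|\langle\chi,h_v\rangle|^2>2\gamma\|\chi\|^2\big\}\le2\pi\delta/\gamma\le2\pi m\sqrt n .
\label{few}
\end{equation}

\emph{Answering one query.} Let $Q$ be the law under which $x$ follows the design and $u$ is uniform and independent of $x$. The law $P_{\mathbf v}$ of the data has density $1+2\rho\Re(\bar uf_{\mathbf v})\ge1/2$ with respect to $Q$. For a query $\psi$, let $\chi_b(y)=E_Q[\psi u\mid z_0=\zeta_b,y]$. Then
\begin{equation}
B:=\frac1k\sum_b\|\chi_b\|^2\le\Var_Q\psi\le2\Var_{P_{\mathbf v}}\psi ,
\label{var}
\end{equation}
and
\[
E_{P_{\mathbf v}}\psi=c_\psi+\frac{2\rho}k\sum_bY_b,\qquad Y_b=\Re\langle\chi_b,h_{v^b}\rangle ,
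\]
where $c_\psi$ does not depend on $\mathbf v$.

Now draw $\mathbf v$ uniformly from $V^k$, so that the $Y_b$ are independent. Put $Y_b'=Y_b$ if $Y_b^2\le2\gamma\|\chi_b\|^2$, and $Y_b'=0$ otherwise. Define the \emph{default answer} to be $c_\psi+(2\rho/k)\sum_bEY_b'$. It does not depend on $\mathbf v$.

By Equation-\ref{few}, $Y_b=Y_b'$ for all $b$ except with probability $2\pi km\sqrt n\,2^{1-m}$. By Hoeffding's inequality, $|\sum_b(Y_b'-EY_b')|^2\le4\gamma kmB$ except with probability $2e^{-m}$. Outside these two events, Equation-\ref{var} shows that the squared error of the default answer is at most
\[
\frac{32\rho^2\gamma m}{k}\Var_{P_{\mathbf v}}\psi=\frac{\Var_{P_{\mathbf v}}\psi}{m^3n}.
\]
The default answer is then valid.

\emph{Conclusion.} Let the oracle give the default answer when it is valid, and the exact mean otherwise. Fix the internal randomness of the algorithm, and run it on default answers. This produces a list of queries and an output $\hat f$, none of which depends on $\mathbf v$.

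By Equation-\ref{sep}, conditionally on $z_0=\zeta_b$, the function $\hat f+1$ is at squared $L^2$ distance less than $\delta/(2m)$ from at most one $h_v$. So, except with probability
\[
2^{m/2}\big(2\pi km\sqrt n\,2^{1-m}+2e^{-m}\big)+k\,2^{1-m}\le\frac12,
\]
all default answers are valid, the actual output is $\hat f$, and
\[
E_x|\hat f-f_{\mathbf v}|^2\ge\frac\delta{2m}\ge\frac1{32\,m^5\rho}\sqrt{\frac Dn}.
\]
Here we used $k\le n$, $m\ge C\log n$ and $k\ge D/(2m)$. Averaging over the internal randomness gives a fixed $\mathbf v$ with the stated property.
\end{proof}

Take $m=\lceil\log^2n\rceil$ with $n$ large. The permitted number of queries then exceeds every fixed power of $n$, while $\log\kappa=O(\log n)$. The lower bound matches the first term of Equation-\ref{main} up to a power of $\log n$, and Theorem~\ref{thm:main}(b) attains the square of this rate on the same family. The links used are arctangent links of Fisher--Lee type, and the algorithm may know both the design and the error law. The obstacle therefore comes from the link itself.

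\section{Discussion and Conclusion}\label{sec:concl}

A M\"obius link is the ratio of a linear function of the parameters to its conjugate. This makes the loss in Equation-\ref{loss} quadratic, and a constant mean resultant length makes its expectation positive semi-definite with the true parameter in its kernel. The semi-parametric assumption of \citet{bb} is thus enough for global estimation in polynomial time, on tori of any dimension and with no condition on the covariates. Up to logarithms, mean squared error $\varepsilon$ is reached with $D/(\rho^2\varepsilon)$ observations by exhaustive search and with $D/(\rho^2\varepsilon^2)$ by the recursion. Efficient statistical query algorithms cannot improve on the latter.

The results have several limits. Theorem~\ref{thm:lower} concerns statistical query algorithms, not all polynomial-time algorithms. The guarantees for arbitrary designs concern prediction with a given $\varphi$, and the fitted curve need not itself be a M\"obius link. Parameter estimates, including that of $\eta$, come from Theorem~\ref{thm:eig}, which assumes independent observations and makes no claim of efficiency. We have not determined the best powers of $\kappa$ and $D$ in Theorem~\ref{thm:fast}, and we report no numerical experiments.

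\end{document}
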